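# A Quasi-Polynomial Smoothed Bound for Conditional Geometric Score Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional geometric score model of Gotoh & Takeda agrees with the ν-support vector classification when its optimal value is negative. When the value is positive, the ν-support vector classification returns the zero vector, and a local optimum is obtained by a method which is only known to be finite. We give a quantitative version of this result. Let $\ell$ arbitrary labeled points in the unit ball of $\mathbb R^n$ be perturbed by Gaussian noise of standard deviation $\sigma$. With probability $1-\delta$, a randomized algorithm finds a global optimum in the convex case, and an exact strict local optimum in the nonconvex case, after solving $(\ell/\sigma\delta)^{O(\log^2 2n)}$ linear programs and at most one convex quadratic program. The bound holds uniformly in the confidence level.

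**MSC:** 68T10, 68W40, 90C26
**Keywords:** classification model, conditional value-at-risk, nonconvex programming, local optimum, smoothed analysis

## 1 Introduction

Most optimization models for two-class linear classification are convex. An exception is the *conditional geometric score* (CGS) model of Gotoh & Takeda [10]. Given data $(x^i,y^i)\in\mathbb R^n\times\{\pm1\}$ with probabilities $p_i>0$, $i\in I:=\{1,\dots,\ell\}$, and a confidence level $\beta\in(0,1)$, it reads

$$\underset{\|w\|=1,\ b,\ \alpha}{\text{minimize}}\quad \alpha+\frac1{1-\beta}\sum_{i\in I}p_i\big[-y^i(\langle w,x^i\rangle+b)-\alpha\big]^+. \tag{1}$$

We write $\mathrm{opt}$ for the optimal value.

The main result of [10] is a dichotomy. If $\mathrm{opt}<0$, a convex program solves (1), and for equal probabilities it gives the hyperplane of the ν-support vector classification (ν-SVC) [14]. If $\mathrm{opt}>0$, the ν-SVC gives $w=0$, and a pivoting method reaches a local optimum in finitely many steps. Further local methods are given in [5, 13, 17]. To our knowledge, no bound on finding an exact local optimum improves substantially on enumerating the $\ell^{O(n)}$ bases, even for perturbed data.

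Related local problems are hard in the worst case. This is known for local minimizers [1] and KKT points [9] of quadratic programs, and for second-order stationary points [12]. The smoothed analysis of Spielman & Teng [15] asks whether such difficulty survives a small random perturbation. It has been carried out for quasi-concave minimization of fixed rank [11] and for local maximum cuts [3, 8]. In (1), however, the nonconvexity has full rank. Moreover, distinct bases can give almost the same point, whereas distinct cuts are well separated.

In this paper we construct an algorithm with the following properties.

i) If $\mathrm{opt}\le0$, it returns a global optimum, as in [10].

ii) If $\mathrm{opt}>0$, it returns an exact, strict local optimum with quasi-polynomial smoothed complexity. The exponent $O(n)$ of enumeration is replaced by $O(\log^2 2n)$. The approximation ratio $\sqrt n$ of [10] is retained up to an additive $\sigma$.

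The algorithm first subtracts a little artificial noise from the data and then restores it on $O(\log 2n)$ scales. One part is restored along a random walk, which keeps the search on finer scales from drifting. The other part is disclosed only as accurately as the current scale requires. What remains undisclosed lets us replace the number of candidate bases by its square root every ten scales.

Several ingredients have precedents. Isolation by a random linear term and gradual disclosure of digits appear in Beier & Vöcking [6], and random-walk perturbations in Devroye, Lugosi & Neu [7]. Lower bounds on slacks and multipliers of perturbed linear programs appear in [4, 16]. Our scaling by maximal residuals is modeled on the max central path [2], and its near-monotonicity parallels [18]. The final descent is the linearization method of [10, 13, 17].

The paper is organized as follows. Section 2 reformulates the model and introduces the artificial noise. Section 3 describes the algorithm, and Section 4 proves the bound (Theorem 4.5). Section 5 applies it to other classification models, and Section 6 concludes.

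## 2 CGS Optimization with Perturbed Data

We first eliminate $b$ and $\alpha$, then describe a descent method, and finally define a family of nearby instances.

### 2.1 The Risk as a Function of the Normal Vector

As in [10], we impose the following condition, under which (1) has an optimal solution.

**Assumption 2.1** *Each class has total probability at least $(1-\beta)/2$.*

Put $a^i:=-y^ix^i$ and $\pi_i:=\min\{1,p_i/(1-\beta)\}$. Let $\Lambda$ be the set of vectors $\lambda$ with $0\le\lambda_i\le\pi_i$ whose entries sum to $1/2$ on each class. Substitute $t_\pm=\alpha\pm b$. By linear programming duality, the minimum in (1) for fixed $w$ is

$$h(w):=\max_{\lambda\in\Lambda}\sum_i\lambda_i\langle a^i,w\rangle=\min_{t\in\mathbb R^2}H(w,t),$$

where

$$H(w,t):=\frac{t_++t_-}2+\sum_i\pi_i[r_i(w,t)]^+,\qquad r_i(w,t):=\langle a^i,w\rangle-t_{y^i}.$$

Truncating $\pi_i$ at 1 is harmless because $\lambda_i\le1/2$. A local minimizer of $h$ on the unit sphere, together with optimal $b$ and $\alpha$, is a local minimizer of (1). Strictness always refers to $w$.

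Following [10, Section 3.2], we can minimize $h$ on $\{\|w\|_\infty=1/\sqrt n\}$ by $2n$ linear programs. By homogeneity, the minimum has the sign of $\mathrm{opt}$, and the normalized minimizer $w^0$ satisfies

$$h(w^0)\le\sqrt n\,[\mathrm{opt}]^+. \tag{2}$$

If $\ell<n$, some $w\ne0$ is orthogonal to every $a^i$, so $\mathrm{opt}\le0$. In treating the nonconvex case we may thus assume $n\le\ell$.

### 2.2 Descent by Linear Programs

Suppose that $\mathrm{opt}>0$, and let $v$ be a unit vector.

**Algorithm 2.2** *(Descent)*

*Step 1.* Minimize $H(w,t)$ subject to $\langle v,w\rangle=1$, as a linear program with variables $z_i\ge\max\{0,r_i\}$.

*Step 2.* If every optimal solution has $w=v$, stop. Otherwise take an optimal vertex with $w\ne v$, set $v:=w/\|w\|$ and return to Step 1.

**Lemma 2.3** *Each iteration needs $O(n)$ linear programs. Each move strictly decreases $h(v)$, and $h$ does not exceed its old value on the normalized segment from $v$ to $w$. At most two of the chosen vertices have the same sign vector $(\operatorname{sign}r_i)_i\in\{-,0,+\}^I$. On termination, $v$ is a strict local minimizer.*

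*Proof.* Along a line in the feasible region, all $z_i$ and $r_i$ are constant. Its direction $(w,t)$ then has $h(w)+h(-w)\le0$, which forces $w=0$ and $t=0$. So the region is pointed. The optimal $w$ form a bounded set, and Step 2 is performed by maximizing each $\pm w_k$ over the optimal face.

On the segment we have $h\le h(v)$ by convexity, and the norm exceeds 1 except at $v$. This proves the monotonicity.

At a vertex, the residuals that vanish determine $(w,t)$ up to a scalar. Hence a sign vector corresponds to at most two unit vectors, and neither is visited twice.

On termination, $v$ is the unique minimizer of a polyhedral convex function on the hyperplane. Thus $h(w)\ge h(v)+c\|w-v\|$ there for some $c>0$, while $\|w\|\le1+\|w-v\|^2/2$. □

### 2.3 Artificial Noise

Fix $\sigma,\delta\in(0,1)$, and let $p_{\min}:=\min_ip_i\le1/\ell$. We write $\mathcal O(B)$ for a quantity of modulus at most $(2\ell)^CB$, where $C$ is an absolute constant. Let $P$ be the least power of two above $(2/(p_{\min}\sigma\delta))^{C_0}$. The absolute constant $C_0$ is chosen so large that every factor hidden in $\mathcal O$ below is at most $P^{1/100}$. Put

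$$L:=10\lceil\log_2(3n+12)\rceil+21,\qquad M:=P^{4L},\qquad \gamma:=M^{-4},\qquad N:=P^4M^2,$$

$$\tau_j:=M^{-j},\qquad \varepsilon_j:=P^{-3j}\tau_j\qquad(0\le j\le L).$$

Until Section 4.3, the $a^i$ are fixed *base vectors* of norm at most 1. A noise vector $\xi=(q,g,f)$ consists of $q\in\mathbb R^I$, $f\in\mathbb R^n$, and a number $g_{ik}$ for each pair $i<k$ in the same class. It has at most $3\ell^2$ coordinates and ranges over the cube $Q_1$ with center 0 and half-width $M^{-8}$.

For a unit vector $e$ and a vector $c\in\mathbb R^n$, define

$$a^i(\xi):=a^i+q_ie,\qquad d(\xi,c):=c+f+\sum_{i<k}g_{ik}\big(a^i(\xi)-a^k(\xi)\big),$$

$$r_i^\xi(w,t):=\langle a^i(\xi),w\rangle-t_{y^i},$$

$$H_{\xi,c}(w,t):=\frac{t_++t_-}2+\sum_i\pi_i[r_i^\xi(w,t)]^++\langle d(\xi,c),w\rangle .$$

Since $\sum_i\lambda_i=1$ on $\Lambda$, the function $h_{\xi,c}:=\min_tH_{\xi,c}$ is the CGS risk of the vectors $a^i(\xi)+d(\xi,c)$. We call them the *instance* $(\xi,c)$. In the instances visited by the algorithm, these vectors have norm at most 2.

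## 3 Algorithm for the CGS Optimization

We first show how to carry a point from one instance to a nearby one at a small cost. We then define a recursive search and the complete algorithm.

### 3.1 Transfer between Instances

A *state* of level $j$, $1\le j\le L-1$, consists of unit vectors $u$ and $e$, a vector $c$, and a box $Q\subseteq Q_1$ with center $\bar\xi$. The half-widths of $Q$ have the form

$$\mu_i\ \text{ for }q_i,\qquad \min\{\omega_i,\omega_k\}\ \text{ for }g_{ik},\qquad M^{-7}\tau_j\ \text{ for each coordinate of }f.$$

At level $L$ the box is a single point. We drop the subscript $j$ when it is clear, and write $\bar H,\bar h,\bar r$ for the functions of the instance $(\bar\xi,c)$.

A unit vector $v$ is an *exit* of the state if

$$\|v-u\|_\infty\le3\tau,\qquad \bar h(v)-\varepsilon\|v-u\|_\infty\le\bar h(u)-\varepsilon\tau. \tag{3}$$

An exit thus either lowers the risk or moves far with little increase.

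For $1\le j\le L-1$, let $\mathcal X:=\{X=(w,t):\langle u,w\rangle=1\}$. Minimize $\bar H$ on $\mathcal X\cap\{\|w-u\|_\infty\le\tau\}$ and normalize the resulting $w$. If this vector is not an exit, we call the state *flat*. The minimum is then at least $\bar h(u)-(n+1)\tau^2$. By convexity, for every $K\ge1$,

$$\bar H(X)\ge\bar h(u)-K(n+1)\tau^2\qquad\text{if }X\in\mathcal X,\ \|w-u\|_\infty\le K\tau. \tag{4}$$

Next define

$$Z:=\{X\in\mathcal X:\|w-u\|_\infty\le\tau,\ \bar H(X)\le\bar h(u)+\tau^2\},\qquad \rho_i:=\min\{\tau,\ \sup_Z|\bar r_i|\}.$$

Let $X^0=(u,t^0)$ attain $\bar h(u)$. Varying $t^0$ shows that $\rho_i\ge\tau^2/(\ell+1)$.

Suppose that $X\in\mathcal X$ satisfies $\|w-u\|_\infty\le K\tau$ and $\bar H(X)\le\bar h(u)+K\tau^2$, where $K\ge1$. Then $X^0+(X-X^0)/K\in Z$, and so

$$|\bar r_i(X)|\le2K\rho_i\qquad\text{whenever }\rho_i<\tau. \tag{5}$$

Our boxes will satisfy

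$$\mu_i\le\gamma\rho_i,\qquad\omega_i\le\gamma\tau^2/\rho_i\qquad(i\in I). \tag{6}$$

By linear programming, find points $X^1,\dots,X^\ell\in Z$ with $|\bar r_i(X^i)|\ge\rho_i$. Let $l(i)$ maximize $|\bar r_i(X^l)|$ over $l\in I$. Put $\chi_i:=1$ if $\bar r_i(X^{l(i)})>0$, and $\chi_i:=0$ otherwise. With $\eta:=4\ell\gamma$, define

$$TX:=(1-\eta)X+\frac\eta\ell\sum_{l\in I}X^l,\qquad Y^i:=TX^{l(i)},$$

$$\kappa(\xi):=\langle e,u\rangle\sum_i\pi_i\chi_i(q_i-\bar q_i)+\langle d(\xi,c)-d(\bar\xi,c),u\rangle,$$

$$\hat H_\xi:=H_{\xi,c}-\kappa(\xi)-\bar h(u).$$

The $w$-part of $TX$ depends only on $w$, and we denote it by $w^T$.

**Lemma 3.1** *Consider a flat state satisfying (6). Let $\xi,\xi'\in Q$, let $1\le K\le P^3$, and let $X\in\mathcal X$ satisfy $\|w-u\|_\infty\le K\tau$.*

1. *We have $\hat H_\xi(X)\ge-\mathcal O(K\tau^2)$.*
2. *If $\hat H_\xi(X)\le K\tau^2$, then $r_i^\xi(X)=\mathcal O(K\rho_i)$ whenever $\rho_i<\tau$, and*
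$$\hat H_{\xi'}(TX)\le\hat H_\xi(X)+\mathcal O(K\gamma\tau^2).$$
3. *We have $\hat H_\xi(Y^i)=\mathcal O(\tau^2)$ and $(2\chi_i-1)\,r_i^\xi(Y^i)\ge\rho_i/2$.*

*Proof.* Let $D$ be the maximum of $K$ and of the ratios $|\bar r_i(X)|/\rho_i$ with $\rho_i<\tau$.

We begin with the linear term. We have

$$d(\xi,c)-d(\bar\xi,c)=\sum_{i<k}(g_{ik}-\bar g_{ik})\big(a^i(\bar\xi)-a^k(\bar\xi)\big)+\mathcal O(\gamma\tau).$$

The product $\langle a^i(\bar\xi)-a^k(\bar\xi),w-u\rangle$ is $\mathcal O(K\tau)$. It also equals $(\bar r_i-\bar r_k)(X)-(\bar r_i-\bar r_k)(X^0)$. Using the first expression when $\max\{\rho_i,\rho_k\}=\tau$ and the second otherwise, we see that it is $\mathcal O(D\max\{\rho_i,\rho_k\})$. Now (6) gives

$$\langle d(\xi,c)-d(\bar\xi,c),\,w-u\rangle=\mathcal O(\gamma D\tau^2).$$

The same bound holds with $\xi'$ and $w^T$.

For the hinge terms, write

$$r_i^{\xi'}(TX)=(1-\eta)r_i^\xi(X)+\frac\eta\ell\sum_l\bar r_i(X^l)+\phi_i,$$

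$$\phi_i:=(q_i'-\bar q_i)\langle e,w^T\rangle-(1-\eta)(q_i-\bar q_i)\langle e,w\rangle .$$

Here $|\phi_i|\le4\mu_i\le\eta\rho_i/\ell$. Adding $\phi_i$ to the summand $l=l(i)$ therefore does not reverse its sign, and

$$[r_i^{\xi'}(TX)]^+\le(1-\eta)[r_i^\xi(X)]^++\frac\eta\ell\sum_l[\bar r_i(X^l)]^++\chi_i\phi_i .$$

Replacing $w$ and $w^T$ by $u$ in $\phi_i$ causes an error $\mathcal O(K\gamma\tau^2)$. Summing all terms, we obtain

$$\hat H_{\xi'}(TX)\le(1-\eta)\hat H_\xi(X)+\eta\tau^2+\mathcal O(\gamma D\tau^2). \tag{7}$$

We may suppose $\hat H_\xi(X)\le K\tau^2$, since otherwise statements 1 and 2 are trivial. Take $\xi'=\bar\xi$ in (7) and apply (5) to $TX$. This gives $D=\mathcal O(K+\gamma D)$, hence $D=\mathcal O(K)$. Then (7) and (4) yield statement 1. Statement 2 follows from (7), statement 1 and $|r_i^\xi-\bar r_i|\le2\mu_i$.

For statement 3, apply the first two statements to $X^{l(i)}$ and $Y^i$, and note that $(2\chi_i-1)\bar r_i(Y^i)\ge(1-2\eta)\rho_i$. □

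For a unit vector $v$ near $u$, put $w:=v/\langle u,v\rangle$ and $Tv:=w^T/\|w^T\|$. Define also

$$\hat h_{\xi,c'}(v):=h_{\xi,c'}(v)-\kappa(\xi)-h_{\bar\xi,c'}(u).$$

**Corollary 3.2** *For such a state, let $\|v-u\|_\infty\le3\tau$ and $\|c'-c\|\le\tau$. Then $Tv-v=\mathcal O(\gamma\tau)$ and $\hat h_{\xi,c'}(v)\ge-\mathcal O(\tau^2)$. If $\hat h_{\xi,c'}(v)\le2\tau^2$, then*

$$\hat h_{\xi',c'}(Tv)\le\hat h_{\xi,c'}(v)+\mathcal O(\gamma\tau^2). \tag{8}$$

*Proof.* We have $w^T-w=\mathcal O(\gamma\tau)$. Since $\|w\|^2=1+\|w-u\|^2$, we also have $\|w\|=1+\mathcal O(\tau^2)$ and $\|w^T\|-\|w\|=\mathcal O(\gamma\tau^2)$.

Choose $t$ so that $X=(w,t)$ satisfies $H_{\xi,c}(X)=\|w\|h_{\xi,c}(v)$. Then $\hat H_\xi(X)=\hat h_{\xi,c'}(v)+\mathcal O(\tau^2)$, and Lemma 3.1 gives the lower bound.

Divide the inequality of Lemma 3.1(2) by $\|w^T\|$ and use $\kappa=\mathcal O(\gamma)$. This gives (8) for $c'=c$. A general $c'$ adds $\langle c'-c,Tv-v\rangle=\mathcal O(\gamma\tau^2)$. □

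There is also one state $S_0$ of level 0. It has $c=0$ and $\bar\xi=0$, and its $u$ is the vector $w^0$ in (2) for the base vectors. Its map $T$ is the identity, and $\kappa=0$. At this level (8) holds for every $e$, all unit $v$ and all $\xi,\xi'\in Q_1$, because these instances differ by $\mathcal O(M^{-8})$.

### 3.2 Search along a Random Walk

A superscript $+$ refers to the next level. A *child* of a state is obtained by specifying $u^+$ and $c^+$ and choosing a box as follows.

- ▷ At level 0, draw $e$ uniformly from the sphere and take the box $Q_1$, with $\mu_i=\omega_i=M^{-8}$.
- ▷ At levels $1,\dots,L-2$, keep $e$. Let $\mu_i^+$ and $\omega_i^+$ be the largest powers of two not exceeding $\min\{\mu_i/P,\,M^{-7}\rho_i\}$ and $\min\{\omega_i/P,\,M^{-7}\tau^2/\rho_i\}$, respectively. Divide $Q$ into congruent boxes with the resulting half-widths, and choose one uniformly.
- ▷ At level $L-1$, keep $e$ and choose a uniform point of $Q$.

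**Algorithm 3.3** *(Probe of a state; it returns an exit or nothing)*

*Level $L$.* If the instance has nonpositive optimal value, return nothing. Otherwise run Algorithm 2.2 from $u$ for at most $2(3\ell)^{10}+1$ iterations. If one of its normalized segments reaches a point $v$ with $\|v-u\|_\infty=\tau$, return the first such point. Otherwise return nothing.

*Level $j<L$.* If $j\ge1$ and the state is not flat, return the exit found in the test. Otherwise put $u_0:=u$, $c_0:=c$, $W_0:=0$, and perform the following rounds for $m=0,\dots,N-1$.

*Step 1.* Form a child with $u^+=Tu_m$ and $c^+=c_m$, and probe it.

*Step 2.* Draw $\Delta_m$ uniformly from the $2n$ signed coordinate vectors of length $\varepsilon^+$. Put $c_{m+1}:=c_m+\Delta_m$ and $W_{m+1}:=W_m+\langle\Delta_m,u_m-u\rangle$.

*Step 3.* If the child returned $v$, let $u_{m+1}$ be whichever of $u_m$ and $Tv$ has the smaller value of $h_{\bar\xi,c_{m+1}}$. Otherwise put $u_{m+1}:=u_m$.

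*Step 4.* If $\|c_{m+1}-c\|>\varepsilon/\sqrt P$ or $|W_{m+1}|>\varepsilon\tau/\sqrt P$, *abort* and return nothing. Otherwise, if $j\ge1$ and $u_{m+1}$ is an exit, return it.

After the last round, return nothing.

Put $E_m:=\hat h_{\bar\xi,c_m}(u_m)$, and let $G_m\ge0$ be the decrease achieved in Step 3. Since the risk is affine in $c$,

$$E_m=W_m-\sum_{k<m}G_k. \tag{9}$$

**Lemma 3.4** *The following hold for $S_0$ and all its descendants.*

1. *At the start of each round, $\|u_m-u\|_\infty\le2\tau$ and $-\mathcal O(\varepsilon\tau)\le E_m\le\varepsilon\tau/\sqrt P$.*
2. *At levels $1,\dots,L-1$, condition (6) holds, and*
$$\mu_i\omega_i\ge M^{-17}\tau^2,\qquad\omega_i\ge M^{-9}\tau. \tag{10}$$

*Proof.* We use induction on the level. In place of (10) we prove

$$\mu_i\ge P^{-2j}M^{-8}\rho_i,\qquad\omega_i\ge P^{-2j}M^{-8}\tau^2/\rho_i, \tag{11}$$

which implies it. Statement 1 at level 0 follows from (9) and $\varepsilon_0=\tau_0=1$. At level 1, both (6) and (11) follow from $\tau^2/(\ell+1)\le\rho_i\le\tau$.

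Consider a flat state satisfying (6) and (11), and suppose statement 1 holds at the start of round $m$. By Corollary 3.2, the round moves $u_m$ by at most $3\tau^++\mathcal O(\gamma\tau)\le\tau$ in the maximum norm. If there is no abort, (9) gives

$$\bar h(u_{m+1})-\bar h(u)=E_{m+1}-\langle c_{m+1}-c,\,u_{m+1}-u\rangle\le\varepsilon\tau .$$

If $u_{m+1}$ is not an exit, the left side exceeds $\varepsilon(\|u_{m+1}-u\|_\infty-\tau)$. These two facts give statement 1 for the next round.

Now take a child of level at most $L-1$, with center $\xi^+$. Corollary 3.2 gives $\hat h_{\xi^+,c^+}(u^+)=\mathcal O(\tau^2)$. Hence, for $w-u=\mathcal O(\tau)$,

$$H_{\xi^+,c^+}(X)-h_{\xi^+,c^+}(u^+)=\hat H_{\xi^+}(X)+\mathcal O(\tau^2).$$

In this range, passing between $\mathcal X$ and $\mathcal X^+$ rescales a point by $1+\mathcal O(\tau^2)$.

Applying Lemma 3.1(2) to the rescaled points of $Z^+$ gives $\rho_i^+=\mathcal O(\rho_i)$; this is trivial if $\rho_i=\tau$. Applying (5) for the child to the rescaled $Y^i$, with $K=\mathcal O(M^2)$, gives $\rho_i=\mathcal O(M^2\rho_i^+)$; this is trivial if $\rho_i^+=\tau^+$. These two estimates and the definitions of $\mu_i^+$ and $\omega_i^+$ yield (6) and (11) for the child. □

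### 3.3 2-Step Algorithm

**Algorithm 3.5**

*Step 1.* Determine the sign of $\mathrm{opt}$ as in Section 2.1. If it is zero, output $w^0$. If it is negative, output a minimizer of $h$ on $\|w\|\le1$, as in [10]. Otherwise go to Step 2.

*Step 2.* Let $R:=4\ell/\delta$ and $a_*^i:=-y^ix^i/R$.

- ▷ Draw a unit vector $e$ and a point $\xi^*\in Q_1$ uniformly. For each $j<L$, draw a uniform $m_j\in\{0,\dots,N-1\}$ and increments $\Delta_{j,0},\dots,\Delta_{j,N-1}$ as in Algorithm 3.3. All draws are independent. Put $c^*:=\sum_j\sum_{m<m_j}\Delta_{j,m}$.
- ▷ Define the base vectors by
$$a^i:=a_*^i-q_i^*e-c^*-f^*-\sum_{k<l}g^*_{kl}(a_*^k-a_*^l). \tag{12}$$
Report failure if one of them has norm above 1.
- ▷ For $j=0,\dots,L-1$, probe $S_j$ with the increments $\Delta_{j,m}$ up to the start of round $m_j$, using fresh randomness for its children. Report failure if the probe ends earlier. Let $S_{j+1}$ be the child of round $m_j$ formed with $e$ and with the box that contains $\xi^*$.
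- ▷ Probe $S_L$. If Algorithm 2.2 stops by its own rule, output its last point. Otherwise report failure.

By (12), the instance $(\xi^*,c^*)$ of $S_L$ consists exactly of the vectors $a_*^i$. So every output of Step 2 is a strict local minimizer for the given data, by Lemma 2.3.

## 4 Smoothed Complexity

In Sections 4.1 and 4.2 we study an *ideal experiment*. The base vectors are fixed in advance, independently of the draws in Step 2, and the given data are defined to be the instance $(\xi^*,c^*)$. Section 4.3 compares this with the real experiment.

### 4.1 Stability of the Search

**Proposition 4.1** *With probability $1-\mathcal O(1/P)$, all of $S_1,\dots,S_L$ are defined and the probe of $S_L$ returns no exit.*

*Proof.* Consider a complete probe of a state of level $j<L$. Both $c_m$ and $W_m$ are martingales, and $N(\varepsilon^+)^2=\varepsilon^2/P^2$. By Kolmogorov's maximal inequality and Lemma 3.4, the probability of an abort is at most $5/P$.

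Suppose that the child of round $m$ returns $v$. Apply (8) to $u_m$, then (3) for the child, and then (8) to $v$. We get

$$h_{\bar\xi,c_m}(Tv)\le h_{\bar\xi,c_m}(u_m)+\varepsilon^+\|Tv-u_m\|_\infty-\varepsilon^+\tau^++\mathcal O(\gamma\tau^2).$$

The error is below $\varepsilon^+\tau^+/2$, because $\varepsilon^+\tau^+\ge M^{-3}\tau^2$. The increment $\Delta_m$ is independent of $v$ and $u_m$. With probability at least $1/(2n)$ it satisfies

$$\langle\Delta_m,Tv-u_m\rangle=-\varepsilon^+\|Tv-u_m\|_\infty,$$

and then $G_m\ge\varepsilon^+\tau^+/2$.

By (9) and Lemma 3.4, the gains before the last executed round add up to $\mathcal O(\varepsilon\tau)$. The expected number of children that return an exit is therefore

$$\mathcal O\Big(1+\frac{\varepsilon\tau}{\varepsilon^+\tau^+}\Big)=\mathcal O(P^3M^2)=\mathcal O(N/P).$$

The construction of $S_1,\dots,S_j$ uses $\xi^*$ only through the nested boxes containing it. Given these states, $\xi^*$ is thus uniform on the box $Q_j$ of $S_j$. Hence $S_{j+1}$ is distributed as the child of a uniformly chosen round.

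It follows that the event "$S_{j+1}$ is defined and a complete probe of it returns an exit" has probability $\mathcal O(1/P)$. The chain breaks at $S_j$ only if its probe aborts or returns an exit. Summing over the levels proves the claim. □

### 4.2 The Number of Candidate Bases

A *certificate* at a state is a triple $\xi\in Q$, $X=(w,t)\in\mathcal X$, $\lambda\in\Lambda$ such that

$$\lambda_ir_i^\xi(X)=\pi_i[r_i^\xi(X)]^+\ \ (i\in I),\qquad\|w-u\|\le P\tau,\qquad\|F-\theta w\|\le P\tau,$$

where

$$F:=\sum_i\lambda_ia^i(\xi)+d(\xi,c),\qquad\theta:=\langle F,w\rangle=h_{\xi,c}(w).$$

It is an approximate KKT point of some instance in the box. Its *sign vector* is that of $(r_i^\xi(X))_i$.

**Lemma 4.2** *Every certificate at a flat state satisfies*

$$\lambda_i-\pi_i\chi_i=\mathcal O(P^2\tau^2/\rho_i)\ \text{ for all }i,\qquad r_i^\xi(X)=\mathcal O(P^2\rho_i)\ \text{ whenever }\rho_i<\tau .$$

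*Proof.* For $Y=(w',t')\in\mathcal X$, the class sums of $\lambda$ give the identity

$$\hat H_\xi(Y)-\hat H_\xi(X)=\sum_k\big(\pi_k[r_k^\xi(Y)]^+-\lambda_kr_k^\xi(Y)\big)+\langle F-\theta u,\,w'-w\rangle .$$

Take $Y=Y^i$. The last term is $\mathcal O(P^2\tau^2)$, and every summand is nonnegative. By Lemma 3.1(3), the $i$-th summand is at least $|\lambda_i-\pi_i\chi_i|\rho_i/2$, and $\hat H_\xi(X)\le\mathcal O(P^2\tau^2)$. Statements 1 and 2 of Lemma 3.1 now give the two claims. □

**Lemma 4.3** *A uniform point of $[-1,1]^d$ lies within distance $\epsilon$, in the maximum norm, of a given affine subspace of codimension at least $r$ with probability at most $(d\epsilon)^r$.*

*Proof.* Take $r$ independent equations of the subspace, and solve them for the $r$ coordinates whose minor has the largest modulus. By Cramer's rule, the resulting coefficients have modulus at most 1. Given the other coordinates, each of these $r$ coordinates is then confined to an interval of length $2d\epsilon$. □

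For $j=20,30,\dots,L-1$, let $\mathcal L_j$ be the set of sign vectors that have a certificate at each of $S_{20},S_{30},\dots,S_j$. We take it to be empty if $S_j$ is undefined or not flat.

**Proposition 4.4** *With probability $1-\mathcal O(1/P)$, we have $|\mathcal L_{L-1}|\le(3\ell)^{10}$.*

*Proof.* The vector $e$ is independent of the vector $u$ of $S_1$. By Lemma 3.4, the vectors $u$ and $c$ of all states after $S_j$ are within $\mathcal O(\tau_j)$ of those of $S_j$. So with probability $1-\mathcal O(1/P)$ we have $|\langle e,u\rangle|\ge1/P$ at every level $j\ge1$.

Fix a multiple $j\ge10$ of ten, and put $J:=j+10\le L-1$. Condition on $Q_1,\dots,Q_j$ and on all random choices other than $\xi^*$. This determines $S_1,\dots,S_j$, and also the vector $c^J$ of $S_J$, which is a sum of increments. The point $\xi^*$ remains uniform on $Q_j$.

Below, $u,\tau,\bar\xi,\mu,\omega$ refer to $S_j$, and we assume $|\langle e,u\rangle|\ge1/P$. We measure distances between noise vectors in the maximum norm, in units of the half-widths of $Q_j$. Every point of $Q_J$ is within $2/P$ of $\xi^*$.

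*First reduction ($j=10$).* Put $k:=2n+10$. Suppose that a certificate $(\xi,X,\lambda)$ at $S_J$ has $k$ indices at which $r_i^\xi(X)$ and $r_i^{\xi^*}(X)$ differ in sign. At each of them, the residual vanishes for some value of the shift between $q_i$ and $q_i^*$. Since $\langle e,w\rangle/\langle e,u\rangle=1+\mathcal O(P\tau)$, some $\xi'$ within $3/P$ of $\xi^*$ satisfies

$$\langle a^i(\bar\xi),w\rangle-t_{y^i}+\langle e,u\rangle(q_i'-\bar q_i)=0 \tag{13}$$

at these indices. There are only $n+2$ unknowns $(w,t)$. So solvability confines $\xi'$ to an affine subspace of codimension at least $k/2$.

By Lemma 4.3, the probability of this, over all choices of indices, is at most $\ell^k(9\ell^2/P)^{k/2}\le1/P$. The $\ell$ linear forms $r_i^{\xi^*}$ on $\mathbb R^{n+2}$ realize at most $(3\ell)^{n+2}$ sign vectors, and a Hamming ball of radius $k$ has at most $(3\ell)^k$ elements. Outside this event we therefore have

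$$|\mathcal L_{20}|\le(3\ell)^{3n+12}.$$

*Halving the exponent ($j\ge20$).* Let $k\ge10$ be an integer with $|\mathcal L_j|\le(3\ell)^{2k}$. We show that $|\mathcal L_J|\le(3\ell)^k$, except with conditional probability $1/P$.

Let $\rho^J$ and $\chi^J$ belong to $S_J$, and put

$$I_2:=\{i:\tau_J^2/\rho_i^J\le\omega_i/M\},\qquad I_1:=I\setminus I_2 .$$

By (10), each $i\in I_1$ has $\rho_i^J<\tau_J$ and $\rho_i^J\le\mu_i/M$. Lemma 4.2 shows that every certificate at $S_J$ satisfies

$$r_i^\xi(X)=\mathcal O(P^2\mu_i/M)\ \ (i\in I_1),\qquad\lambda_i-\pi_i\chi_i^J=\mathcal O(P^2\omega_i/M)\ \ (i\in I_2). \tag{14}$$

Let $s^*$ be the sign vector equal to 0 on $I_1$ and to the sign of $2\chi_i^J-1$ on $I_2$. Take $s\in\mathcal L_J$, a certificate for it at $S_J$, and its zero set $B:=\{i:s_i=0\}$.

For $i\in I_2\setminus B$ we have $\lambda_i\in\{0,\pi_i\}$. Since $\omega_i<p_{\min}\le\pi_i$, (14) forces $s_i=s_i^*$. Thus, if $s$ differs from $s^*$ in at least $k$ places, there are sets

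$$K_1\subseteq I_1\setminus B,\qquad K_2\subseteq I_2\cap B,\qquad |K_1|+|K_2|=k.$$

We now change $\xi$ by at most $1/P$ so that an overdetermined linear system holds exactly. First, by (14), we can choose $q'$ so that (13) holds for all $i\in B\cup K_1$.

Next, in each class choose an index with the largest $\omega_i$. Call these indices $o_+$ and $o_-$, and let $o(i)$ be the one in the class of $i$. Then

$$\sum_i\lambda_ia^i=\sum_i\lambda_i(a^i-a^{o(i)})+\tfrac12(a^{o_+}+a^{o_-}).$$

For $i\notin B$, the multiplier $\lambda_i$ is determined by $s$. For $i\in K_2$ with $i\ne o(i)$, replace $\lambda_i$ by $\pi_i\chi_i^J$, and absorb the difference in the coordinate of $g$ for the pair $\{i,o(i)\}$. That coordinate has half-width $\omega_i$, so the change is admissible by (14). This defines $g'$.

Finally, let $\theta_0$ be the value $\bar h(u)$ of $S_j$, and put

$$f':=f-(F-\theta w)-(\theta-\theta_0)(w-u).$$

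We have $\theta-\theta_0=\mathcal O(M^{-8})$ and $w-u=\mathcal O(\tau)$. Hence $\|f'-f\|\le P\tau_J+\mathcal O(M^{-8}\tau)\le M^{-7}\tau/P$.

The definition of $F$ now reads

$$\sum_{i\in B\setminus K_2}\lambda_i(a^i-a^{o(i)})-\theta_0w+\zeta_1u+\zeta_2e+f'+\sum_{i<l}g'_{il}(a^i-a^l)=V \tag{15}$$

for some scalars $\zeta_1,\zeta_2$. All terms containing $q$ are multiples of $e$ and are included in $\zeta_2e$. Under our conditioning, the vector $V$ is determined by $s$, $K_2$ and $(\chi_i^J)_{i\in K_2}$.

Regard (13) and (15) as a linear system in the unknowns $w$, $t$, $(\lambda_i)_{i\in B\setminus K_2}$, $\zeta_1$, $\zeta_2$. It has $|B|+|K_1|+n$ equations and $|B|-|K_2|+n+4$ unknowns. The vector $\xi'$ enters through an affine map, which is onto the space of equations because of $q'$ and $f'$. So solvability confines $\xi'$ to an affine subspace of codimension at least $k-4$, and $\xi^*$ is within $3/P$ of that subspace.

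There are at most $|\mathcal L_j|(2\ell)^k$ choices of $s$, $K_1$, $K_2$ and $(\chi_i^J)_{i\in K_2}$. By Lemma 4.3, the total probability is at most

$$(3\ell)^{2k}(2\ell)^k(9\ell^2/P)^{k-4}\le1/P .$$

Outside this event, $\mathcal L_J$ lies in the Hamming ball of radius $k$ about $s^*$, as claimed.

Starting from the exponent $3n+12$, we reach the exponent 10 within $\lceil\log_2(3n+12)\rceil$ such steps. □

### 4.3 The Main Result

We count linear programs and real arithmetic operations, including square roots and random draws.

**Theorem 4.5** *Let $\bar x^1,\dots,\bar x^\ell\in\mathbb R^n$ have norm at most 1, and let the labels, the probabilities and $\beta$ satisfy Assumption 2.1. Let $\sigma,\delta\in(0,1)$, and draw $x^i\sim\mathcal N(\bar x^i,\sigma^2I_n)$ independently.*

1. *If $\mathrm{opt}\le0$, Step 1 of Algorithm 3.5 returns a global minimizer of (1), using $2n$ linear programs and at most one convex quadratic program.*
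2. *Step 2 uses at most*
$$\Big(\frac2{p_{\min}\,\sigma\,\delta}\Big)^{O(\log^2 2n)}$$
*operations and linear programs, each with $O(\ell)$ variables and constraints. Every vector it outputs is an exact strict local minimizer for the data $x^i$.*
3. *With probability at least $1-\delta$ over the data and the algorithm, either $\mathrm{opt}\le0$, or Step 2 outputs a vector $\hat w$ with $h(\hat w)\le\sqrt n\,\mathrm{opt}+\sigma$.*

*Proof.* Statement 1 follows from (2) and [10, Corollary 3.2]. For statement 2, the recursion has depth $L$ and at most $N=P^{8L+4}$ children per state. It therefore costs $P^{O(L^2)}$. The correctness of an output was noted after Algorithm 3.5.

For statement 3, consider first the ideal experiment with base vectors of norm at most 1. Suppose that the events of Propositions 4.1 and 4.4 occur, and that the instance $(\xi^*,c^*)$ has a positive optimal value.

All iterates of the final descent lie within $\tau_L$ of its starting point in the maximum norm. Each chosen vertex solves the linear program at the preceding iterate $v$. It therefore has a complementary $\lambda\in\Lambda$ for which $\sum_i\lambda_ia^i(\xi^*)+d(\xi^*,c^*)$ is a multiple of $v$.

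For each $j$, the iterates and $c^*$ are within $\mathcal O(\tau_j)$ of the vectors $u$ and $c$ of $S_j$, and $\xi^*\in Q_j$. After rescaling, each vertex thus gives a certificate at each of $S_{20},S_{30},\dots,S_{L-1}$. Its sign vector lies in $\mathcal L_{L-1}$. By Lemma 2.3, the descent makes at most $2(3\ell)^{10}$ moves, so it stops by its own rule.

We next bound the value. By Lemma 3.4, the walk at level 0 raises the risk by at most $\mathcal O(P^{-1/2})$, and the later levels move the point by $\mathcal O(\tau_1)$. The base vectors differ from those of the instance $(\xi^*,c^*)$ by $\mathcal O(P^{-1/2})$. Combining this with (2) and undoing the scaling by $R$ gives $h(\hat w)\le\sqrt n\,\mathrm{opt}+\sigma$.

It remains to compare the two experiments. In the real one, the array $(a_*^i)$ is Gaussian with covariance $(\sigma/R)^2$ times the identity, and is independent of the draws. For fix draws, (12) is an affine map of this array. Its linear part is

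$$(I_\ell-\mathbf 1\psi^\top)\otimes I_n,\qquad\text{where }\psi^\top\mathbf 1=0,\quad\psi=\mathcal O(M^{-8}).$$

This matrix has determinant 1 and squared Frobenius norm $n\ell(1+\|\psi\|^2)$. The map moves the mean by $\mathcal O(M^{-8}+\|c^*\|)$, and $\mathrm E\|c^*\|^2\le2/P^2$.

Now consider the ideal experiment in which the base vectors have the Gaussian law of $(a_*^i)$. By the formula for the relative entropy of Gaussians, the two joint laws of the base vectors and the draws have relative entropy $\mathcal O(R^2/(\sigma P)^2)$. By Pinsker's inequality, their total variation distance is at most $\delta/4$.

In that ideal experiment, Markov's inequality shows that all base vectors have norm at most 1, except with probability $\delta/4$. The remaining failure probability is $\mathcal O(1/P)\le\delta/2$. □

## 5 Relation to the Other Classification Problems

Both choices of probabilities considered in [10], the equal and the class-balanced one, have $p_{\min}\ge1/(2\ell)$. For them, the bound of Theorem 4.5 is $(\ell/\sigma\delta)^{O(\log^2 2n)}$. It does not involve $\beta$, and this gives two consequences.

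**The hard margin model.** For $\beta>1-p_{\min}$, Problem (1) maximizes the smallest signed distance of a data point to the hyperplane [10, Section 4.1]. Theorem 4.5 thus provides an exact locally optimal hyperplane for perturbed data that are not linearly separable.

**The ν-SVC.** For equal probabilities and $\nu=1-\beta$, Problem (1) is the extended ν-SVC of [13]; see also [17]. Step 1 covers the range of $\nu$ in which the ordinary ν-SVC yields a hyperplane. Step 2 covers the whole range in which $\mathrm{opt}>0$, with no deterioration as $\mathrm{opt}$ approaches zero.

## 6 Concluding Remarks

We have strengthened the guarantee of [10] in the nonconvex case from finite termination to a quasi-polynomial smoothed bound. Only the feature vectors are perturbed, and the output is an exact local optimum of the instance actually given.

The result has limits. It gives no worst-case bound and no global optimality in the nonconvex case. It also does not bound the number of pivots made by the method of [10] from an arbitrary start. The constants are large, and we have made no computational experiments.

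Two questions remain open: whether a polynomial smoothed bound is possible, and whether Algorithm 2.2 alone admits a bound comparable to ours.
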